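\documentclass[12pt,a4paper]{article}
\usepackage[left=30mm,top=20mm,right=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\pp}{\mathscr{P}}
\newcommand{\kk}{\mathscr{K}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\rd}{{\rr^d}}
\newcommand{\hatm}{{\hat m}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\flow}{\mathsf{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Topological complexity of stabilization of the controlled non-local continuity equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
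\begin{document}
\maketitle

\begin{abstract}
We ask how discontinuous a controller must be to bring the solutions of a non-local continuity equation in $\rd$, $d\ge2$, close to a non-atomic target and keep them there. The initial measure ranges over the probabilities on the unit cube with $m(\ball_\rho(x))\le C\rho^\alpha$, where $0<\alpha\le d$ and $C$ is at least a dimensional constant. The controller may split this class into $N$ arbitrary pieces and must act continuously on each. For every Lipschitz system, the worst-case fraction of mass that misses the target by more than $r$ is at least $\min\{1,\lfloor d-\alpha\rfloor/N\}-o(1)$ as $r\to0$. This value is exact for control-affine systems with unconstrained inputs whose control fields generate a dense Lie algebra, with any Lipschitz non-local drift and with controllers depending on $r$. For $\alpha\le d-1$, no finite family of continuous Lyapunov stable controllers attracts the whole class. The lower bounds come from a simultaneous fixed-point version of Gromov's waist argument.
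\end{abstract}

\section{Introduction}
We consider the controlled non-local continuity equation
\[
\partial_t m_t+\dv\big(f(x,m_t,u)\,m_t\big)=0
\]
and a target probability $\hatm$. Our question is how much discontinuity a controller needs in order to drive $m_t$ to $\hatm$. The measure $m_t$ is the distribution of a large population of indistinguishable agents, such as a crowd or a robotic swarm, and $\hatm$ is the formation that it should assume.

In finite dimensions the role of discontinuity is well understood. A controllable system may have no continuous static stabilizer~\cite{Brockett}. Asymptotic controllability always yields a discontinuous one~\cite{CLSS}, though possibly one that is sensitive to measurement errors~\cite{LS}. For driftless systems on $\rr^n$ with the Lie rank condition, discontinuity can be avoided by letting the feedback depend on time~\cite{Coron}.

Volkov~\cite{Volkov} carried the discontinuous synthesis over to the non-local continuity equation, showing that a control-Lyapunov pair gives a sample-and-hold feedback that stabilizes from every initial measure. Since a flow cannot split an atom, this can happen only when $\hatm$ is a Dirac mass (Remark~\ref{rmk:dirac}). For other targets the initial measures have to be spread out. Further stabilization results use sparse or localized controls~\cite{CPRT,PR} or diffusion~\cite{KMP}, and limitations of pointwise controllers are studied in~\cite{ECB}.

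The closest results on continuity concern static maps. Lavenant and Savar\'e~\cite{LaSa} show that a continuous transformation of measures may have exact transport representations but no continuous one. Furuya, Nelsen and Cole~\cite{FNC} exhibit obstructions due to atoms. They also construct continuous approximate representations when some continuous measure-dependent function has uniformly negligible level sets.

In this paper we find an obstruction that needs no atoms and that survives time dependence, memory and full actuation, and we compute its exact size. In the spirit of~\cite{Smale,Farber,Bary}, a controller has \emph{complexity} at most $N$ if the initial measures can be split into $N$ sets on each of which it acts continuously. Let $d\ge2$, let $\hatm$ be non-atomic, and let the initial measures live on the unit cube and satisfy $m(\ball_\rho(x))\le C\rho^\alpha$ with $C\ge(4d^2)^d$. The main result, Theorem~\ref{thm:main}, concerns the least worst-case fraction of the population that ends up farther than $r$ from its place in $\hatm$. As $r\to0$, this fraction tends to
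\begin{equation}\label{eq:law}
\min\Big\{1,\ \frac{\lfloor d-\alpha\rfloor}{N}\Big\}.
\end{equation}
The lower bound holds for every Lipschitz system. The upper bound holds for control-affine systems with unconstrained inputs, a dense Lie algebra and any Lipschitz drift; two inputs are enough. The controllers in the upper bound depend on $r$, and we do not claim that they are Lyapunov stable.

Thus each whole unit of codimension of the initial data costs a fraction $1/N$ of the mass, and doubling the number of pieces at best halves the loss. The class of initial measures is convex, so the obstruction does not come from the topology of the state space. For $\alpha\le d-1$ it excludes any analogue of Coron's theorem, even if one may choose among finitely many continuous feedbacks.

The paper proceeds as follows.

Section~\ref{sec:pre} defines the classes of measures, the loss and the complexity.

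Section~\ref{sec:part} supplies the tool for the lower bounds. Given $N$ maps into $\rr^j$ that depend continuously on a measure, we find one $(d-j)$-dimensional measure such that each map is constant on its own $1/N$ share of the mass.

In Section~\ref{sec:real} we show that finitely many inputs can imitate any Lipschitz non-local velocity field.

Formula~\eqref{eq:law} is proved in Section~\ref{sec:local}. The nearly optimal controllers sort the particles along $N$ different directions.

Section~\ref{sec:global} treats convergence to the target itself and proves three impossibility results.

\section{Preliminaries}\label{sec:pre}
\subsection{General notions}
Throughout, $d\ge2$ and the target $\hatm\in\pp_2(\rd)$ is fixed. Our notation is this:
\begin{itemize}
\item $Q=[0,1]^d$ and $C_d=(4d^2)^d$;
\item $\ball_\rho(x)$ is the closed ball in $\rd$, and $\ball_\rho=\ball_\rho(0)$;
\item $|A|$ is the volume of $A$, and $\#A$ is its cardinality;
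\item $\pp_2(\rd)$ is the space of probabilities with finite second moment, with the Wasserstein distance $W_2$;
\item $\pp(A)$ consists of the probabilities supported in $A$; for compact $A$ it is compact, and $W_2$ metrizes weak convergence on it;
\item $g\sharp m$ is the push-forward, and $\Pi(\mu,\nu)$ is the set of plans.
\end{itemize}

\begin{dfn}
For $0<\alpha\le d$ and $C\ge1$, the \emph{Frostman class} is
\[
\kk_\alpha(C)=\big\{m\in\pp(Q):\ m(\ball_\rho(x))\le C\rho^\alpha\ \text{ for all }x\in\rd,\ \rho>0\big\}.
\]
\end{dfn}
This set is convex and compact. It grows when $\alpha$ decreases or $C$ increases. Its members vanish on affine subspaces of dimension less than $\alpha$.

\begin{dfn}
The \emph{loss} of a measure $m$ at tolerance $r>0$ is
\[
\ell_r(m)=\min_{\pi\in\Pi(m,\hatm)}\pi\{(x,y):\|x-y\|>r\}.
\]
\end{dfn}
The loss grows as $r$ decreases, and Chebyshev's inequality gives
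\begin{equation}\label{eq:cheb}
\ell_r(m)\le W_2^2(m,\hatm)/r^2.
\end{equation}

We fix a unit vector $\zeta$ and put
\[
\varpi(r)=\sup_{c\in\rr}\hatm\{y:|\zeta\cdot y-c|\le2r\}.
\]
As $r\downarrow0$, this tends to the largest mass of a hyperplane orthogonal to $\zeta$. If $\hatm$ is not a Dirac mass, we choose $\zeta$ so that $\varpi(0+)<1$. If $\hatm$ is non-atomic, we choose it so that $\varpi(0+)=0$. Almost every $\zeta$ will do, because $(\hatm\otimes\hatm)\{\zeta\cdot(y-y')=0\}=0$ for almost every $\zeta$ by Fubini's theorem.

For every finite set $Y\subset\rr$,
\begin{equation}\label{eq:slab}
\ell_r(m)\ge m\{x:\dist(\zeta\cdot x,Y)\le r\}-\#Y\cdot\varpi(r).
\end{equation}
Indeed, mass that leaves this set and moves by at most $r$ arrives in a set of $\hatm$-measure at most $\#Y\cdot\varpi(r)$.

\subsection{Non-local continuity equation}
Let $U$ be a metric space. We study the problem
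\begin{equation}\label{eq:sys}
\partial_t m_t+\dv\big(f(x,m_t,u(t))\,m_t\big)=0,\qquad m_0=m_*,
\end{equation}
under the following standing hypothesis.

\begin{ass}\label{ass:lip}
The map $f:\rd\times\pp_2(\rd)\times U\to\rd$ is continuous. It is Lipschitz in $(x,m)$, uniformly for $u$ in each compact subset of $U$.
\end{ass}
For compact $U$ this is the setting of~\cite{Volkov}. Full actuation is included as well: take $U=C^1_b(\rd;\rd)$ and $f(x,m,u)=u(x)$.

A \emph{control} is a measurable map $u:[0,\infty)\to U$ that sends bounded intervals into compact sets. By Picard iteration, a control and an initial measure determine a unique \emph{flow} of homeomorphisms $\flow_t$ of $\rd$ such that
\[
\partial_t\flow_t(x)=f\big(\flow_t(x),m_t,u(t)\big),\qquad \flow_0(x)=x,\qquad m_t=\flow_t\sharp m_*.
\]
The curve $m_t$ solves~\eqref{eq:sys}. The flow of a Lipschitz field $v(x,m)$ is defined in the same way.

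\begin{dfn}
A \emph{strategy} on a set $K\subset\pp_2(\rd)$ assigns a control, and hence a flow $\flow_t[m_*]$, to each $m_*\in K$. It is \emph{continuous} on $A\subset K$ if, for every $t$, the restriction of $m_*\mapsto\flow_t[m_*]$ to $A$ is continuous for locally uniform convergence. It has \emph{complexity at most $N$} if $K$ is a union of $N$ sets on each of which it is continuous.
\end{dfn}
No regularity is required of the $N$ sets. A static, time-varying or dynamic feedback gives a continuous strategy whenever its closed-loop flow exists for all times and depends continuously on the initial measure. In particular, so does a continuous feedback applied by sample-and-hold on a fixed partition. A controller that takes $b$ binary decisions, and is continuous once their outcomes are fixed, has complexity at most $2^b$.

\begin{rmk}\label{rmk:dirac}
A solution that starts at a Dirac mass remains a Dirac mass, and Dirac masses form a closed set. So if every initial measure can be brought arbitrarily close to $\hatm$, as in the global theorem of~\cite{Volkov}, then $\hatm$ is a Dirac mass.
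\end{rmk}

\section{Convex partitions}\label{sec:part}
In this section $j\in\{1,\dots,d-1\}$. The repeated bisection below, its Borsuk--Ulam lemma and the flatness of its cells come from Gromov's proof of the waist inequality~\cite{Gromov}; see also~\cite{Memarian,KHA}. We run several bisections at once, let the test maps depend on the measure that they produce, and extract a Frostman bound. We prove everything in the form that we need.

Fix $n\ge1$ and subspaces $L_0,\dots,L_{n-1}\subset\rd$ of dimension $j+1$. Words $w$ in the alphabet $\{+,-\}$ are called \emph{nodes} if their length $|w|$ is less than $n$, and \emph{leaves} if it equals $n$. Let $\Omega$ be the set of families $\omega=(\omega_w)$, indexed by nodes, in which $\omega_w$ is a unit vector of $L_{|w|}$. Let $E$ be the space of families $(z_w)$, indexed by nodes, with $z_w\in\rr^j$.

Let $G$ be the automorphism group of the tree of words. An element $g$ is determined by arbitrary signs $\epsilon_g(w)$ at the nodes: it exchanges the two children of $w$ when $\epsilon_g(w)=-1$. The formula
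\[
(g\omega)_{g(w)}=\epsilon_g(w)\,\omega_w
\]
defines an action on $\Omega$, and the same formula defines a linear action on $E$. The action on $\Omega$ is free. Indeed, if $w$ is a shortest node with $\epsilon_g(w)=-1$, then $(g\omega)_w=-\omega_w$.

\begin{lmm}\label{lmm:bu}
For every $N\ge1$, each continuous $G^N$-equivariant map $\Omega^N\to E^N$ has a zero.
\end{lmm}
\begin{proof}
Such maps are the sections of the vector bundle $(\Omega^N\times E^N)/G^N$ over the closed manifold $\Omega^N/G^N$. The rank equals the dimension of the base, so all smooth sections transversal to zero have the same number of zeros modulo $2$. A continuous section without zeros could be smoothed, and this number would then be even.

Choose linear surjections $P_l:L_l\to\rr^j$ and use the map $z_w=P_{|w|}\omega_w$ on each factor. It is equivariant and transversal to zero. It vanishes exactly when every $\omega_w$ is one of the two unit vectors in $\ker P_{|w|}$. Hence it has $(\#G)^N$ zeros, which form a single orbit. The corresponding section has one zero.
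\end{proof}

Each $\omega\in\Omega$ defines convex cells $\Delta_w$. Start with $\Delta_\varnothing=Q$. Cut $\Delta_w$ into two parts of equal volume by a hyperplane orthogonal to $\omega_w$, and let $\Delta_{w\pm}$ be the part into which $\pm\omega_w$ points. The cutting hyperplane is unique. By induction, the indicators of the cells depend continuously on $\omega$ in $L^1$, and so do their centroids $c_w$. Also $\Delta_{g(w)}(g\omega)=\Delta_w(\omega)$. Thus the measure
\[
\mu_\omega=2^{-n}\sum_{|w|=n}\delta_{c_w}
\]
is a continuous $G$-invariant function of $\omega$.

Let $M=\binom d{j+1}$. In the \emph{scheme of order $b$}, we take $n=Mb$ and use each of the $M$ coordinate subspaces of dimension $j+1$ on $b$ consecutive levels. Put $\rho_b=\sqrt{Md}\,2^{-b/d}$.

\begin{lmm}\label{lmm:flat}
In the scheme of order $b$, for all $\omega\in\Omega$, $x\in\rd$ and $\rho\ge\rho_b$,
\[
\mu_\omega(\ball_\rho(x))\le C_d\,\rho^{d-j}.
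\]
\end{lmm}
\begin{proof}
We may assume that $\rho\le1$. Let $\Delta$ be the cell of a leaf, with centroid $c$.

First we bound the projections of $\Delta$. Let $L$ be one of the $M$ subspaces and $\pi_L$ the orthogonal projection onto it. Let $A\supset A'\supset\Delta$ be the cells before and after the $b$ cuts that use $L$. Then $|A'|=2^{-b}|A|$ and $A'=A\cap\pi_L^{-1}(H)$ for some $H\subset L$. Suppose that $\pi_L(\Delta)$ contains a ball of $L$ of radius $\eps$, centred at $\pi_L(y)$ with $y\in\Delta$. The set $y+(\eps/\sqrt d)(A-y)$ lies in $A$ and projects into this ball, so it lies in $A'$. Comparing volumes, we get
\begin{equation}\label{eq:inrad}
\eps\le\sqrt d\,2^{-b/d}.
\end{equation}

Next we use two classical facts~\cite{Schneider}. Minkowski's inclusion states that $\Delta-c\subset d\,(c-\Delta)$. John's theorem places a symmetric convex body between a centred ellipsoid and its $\sqrt d$-fold dilate. Applied to $(\Delta-c)\cap(c-\Delta)$, they give a centred ellipsoid $\mathcal E$ with
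\[
c+\mathcal E\subset\Delta\subset c+d^{3/2}\mathcal E.
\]
Let $\sqrt d\ge a_1\ge\dots\ge a_d$ be its semi-axes, and let $V$ be the span of the first $j+1$ axes. By the Cauchy--Binet formula, $|\det(\pi_L|_V)|\ge M^{-1/2}$ for some $L$. The singular values of $\pi_L|_V$ are at most $1$, so each is at least $M^{-1/2}$. Hence $\pi_L(\Delta)$ contains a ball of radius $M^{-1/2}a_{j+1}$, and~\eqref{eq:inrad} gives $a_{j+1}\le\rho_b\le\rho$.

The coaxial ellipsoid with semi-axes $\min\{a_i,\rho\}$ lies in $\mathcal E\cap\ball_\rho$, and only its first $j$ axes can be shorter than those of $\mathcal E$. Therefore
\[
|\Delta\cap\ball_\rho(c)|\ge(\rho/\sqrt d)^j|\mathcal E|\ge d^{-2d}\rho^j\,2^{-n}.
\]
Sum this over the leaves whose centroids lie in $\ball_\rho(x)$. The cells have disjoint interiors, so
\[
d^{-2d}\rho^j\,\mu_\omega(\ball_\rho(x))\le|\ball_{2\rho}|\le(4\rho)^d.\qedhere
\]
\end{proof}

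We can now prove the fixed-point theorem on which the lower bound rests.

\begin{thm}\label{thm:fix}
Let $F_1,\dots,F_N:\pp(Q)\times Q\to\rr^j$ be continuous. There exist $\mu_1,\dots,\mu_N\in\kk_{d-j}(C_d)$ such that, for $m=\frac1N\sum_s\mu_s$, each map $F_s(m,\cdot)$ is constant on $\supp\mu_s$.
\end{thm}
\begin{proof}
Use the scheme of order $b$. For $(\omega^1,\dots,\omega^N)\in\Omega^N$, put $m=\frac1N\sum_s\mu_{\omega^s}$. For a word $w$, let $\Sigma^s_w$ be the sum of $F_s(m,c_{w'}(\omega^s))$ over the leaves $w'$ that begin with $w$. Since $m$ is $G^N$-invariant, the map
\[
z^s_w=\Sigma^s_{w+}-\Sigma^s_{w-}
\]
is continuous and equivariant. By Lemma~\ref{lmm:bu} it has a zero. There, each child carries half of the sum of its parent, so $F_s(m,\cdot)$ takes a single value at all leaf centroids of $\omega^s$.

Denote this value by $y^b_s$ and the corresponding measures by $\mu^b_s$ and $m^b$. Then
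\[
\int\|F_s(m^b,x)-y^b_s\|\,\mu^b_s(dx)=0.
\]
Let $b\to\infty$ along a subsequence for which all $\mu_s^b$ and $y_s^b$ converge. By Lemma~\ref{lmm:flat}, the limits $\mu_s$ belong to $\kk_{d-j}(C_d)$. The identity passes to the limit because $F_s$ is uniformly continuous.
\end{proof}

\section{Realization of velocity fields}\label{sec:real}
The upper bound requires enough actuation. We use a variant of the approximation property of Agrachev and Sarychev~\cite{AS}.

\begin{ass}\label{ass:lie}
We have $U=\rr^p$ and
\[
f(x,m,u)=f_0(x,m)+\sum_{i=1}^pu_if_i(x),
\]
where $f_0$ is Lipschitz and $f_1,\dots,f_p$ are smooth and Lipschitz. The Lie algebra $\mathfrak g$ generated by $f_1,\dots,f_p$ is dense in $C(\ball_R;\rd)$ for every $R$.
\end{ass}

A feedback $k:[0,\infty)\times\pp_2(\rd)\to\rr^p$ is called \emph{regular} if it is bounded, continuous, and Lipschitz in $m$ uniformly in $t$. By Gronwall's inequality, it defines a continuous strategy on $\pp(\ball_R)$ for every $R$. The next lemma adapts the method of fast oscillating controls~\cite{SL,AS} to feedback on the measure.

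\begin{lmm}\label{lmm:real}
Let Assumption~\ref{ass:lie} hold, let $v(x,m)$ be a Lipschitz field, and let $R,T>0$ and $\eta\in(0,1]$. There is a regular feedback, $1$-periodic in $t$ and zero at integer times, whose flow differs from the flow of $v$ by at most $\eta$ for all $m_*\in\pp(\ball_R)$, $x\in\ball_R$ and $t\in[0,T]$.
\end{lmm}
\begin{proof}
Let $B$ be a closed ball that contains the $2$-neighbourhood of all these trajectories of $v$. By Gronwall's inequality there is $\sigma>0$ with the following property. If a Lipschitz field is within $2\sigma$ of $v$ on $B\times\pp(B)$, then its trajectories are within $\eta/3$ of those of $v$.

Call a diffeomorphism $\Theta=e^{s_1f_{i_1}}\circ\dots\circ e^{s_qf_{i_q}}$, built from the flows of the control fields, \emph{$\tau$-short} if $\sum|s_l|<\tau$. Put
\[
\Theta^*g=(D\Theta)^{-1}g\circ\Theta,\qquad
f_0^\Theta(y,\mu)=D\Theta(y)^{-1}f_0(\Theta(y),\Theta\sharp\mu).
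\]
Let $V_\tau$ be the closed span, in $C^\infty(\rd;\rd)$, of the fields $\Theta^*f_i$ with $i\ge1$ and $\tau$-short $\Theta$. If $g\in\bigcap_\tau V_\tau$, then $(e^{sf_i})^*g\in V_\tau$ for $|s|<\tau$. Differentiating at $s=0$ gives $[f_i,g]\in V_\tau$. Hence $\mathfrak g\subset V_\tau$ for all $\tau$.

Fix $\tau$ so small that every $\tau$-short $\Theta$ moves the points of $B$ by at most $\eta/3$ and satisfies $\|f_0^\Theta-f_0\|\le\sigma$ on $B\times\pp(B)$. The map $\mu\mapsto v(\cdot,\mu)-f_0(\cdot,\mu)$ is continuous from the compact set $\pp(B)$ to $C(B;\rd)$. By density and a Lipschitz partition of unity, it is within $\sigma$ of a finite sum
\[
\sum_la_l(\mu)\,\Theta_l^*f_{i_l}
\]
with $\tau$-short $\Theta_l$ and Lipschitz $a_l$. Extend the $a_l$ to bounded Lipschitz functions on $\pp_2(\rd)$.

Choose a continuous $1$-periodic control $\bar u$, zero at the integers, for the driftless system $\dot x=\sum\bar u_if_i(x)$. Its flow $\Theta(s)$ should go from the identity to $\Theta_1$, pause, retrace its path, and then do the same for $\Theta_2,\Theta_3,\dots$ within one period. All $\Theta(s)$ are $\tau$-short. Let $\beta_l$ be a continuous $1$-periodic function of mean $1$ supported in the $l$-th pause. With $\mathbf e_i$ the basis vectors of $\rr^p$ and $n$ a large integer, set
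\[
k(t,m)=n\bar u(nt)+\sum_l\beta_l(nt)\,a_l(\Theta_l^{-1}\sharp m)\,\mathbf e_{i_l}.
\]
This feedback is regular, $1$-periodic and zero at integer times. In the variables $y=\Theta(nt)^{-1}(x)$ and $\mu_t=\Theta(nt)^{-1}\sharp m_t$, the closed loop reads $\dot y=\Psi(nt,y,\mu_t)$, where
\[
\Psi(s,y,\mu)=f_0^{\Theta(s)}(y,\mu)+\sum_l\beta_l(s)\,a_l(\mu)\,\Theta_l^*f_{i_l}(y).
\]
On $B\times\pp(B)$ this field is bounded and Lipschitz, uniformly in $s$, and its mean $\bar\Psi$ over a period is within $2\sigma$ of $v$. Along the trajectories of $\bar\Psi$, the time integral of $\Psi(nt,\cdot,\cdot)-\bar\Psi$ is $O(1/n)$ uniformly. By Gronwall's inequality, the flows of these two fields differ by at most $\eta/3$ for large $n$. Returning to the variable $x$ adds at most $\eta/3$.
\end{proof}

\begin{prp}
For every $d\ge2$, Assumption~\ref{ass:lie} can be met with $p=2$.
\end{prp}
\begin{proof}
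Take a basis $\xi_1,\dots,\xi_d$ of vectors with positive coordinates. Put $\xi_{d+1}=\sum_l\vartheta_l\xi_l$, where $\vartheta_l>0$ and $1,\vartheta_1,\dots,\vartheta_d$ are rationally independent. Let $b_1,\dots,b_d$ be the coordinate vectors and $b_{d+1}=b_1$. Choose $a\in\rd$ such that the numbers $a\cdot\xi_l$ are positive and distinct, and set
\[
f_1=a,\qquad f_2=\sum_{l=1}^{d+1}b_l\cos(\xi_l\cdot x).
\]
Let $Z_\xi=\{b\in\mathbb C^d:be^{\mathrm i\xi\cdot x}\in\mathfrak g\otimes\mathbb C\}$. The exponential components of $f_2$ are eigenvectors of $[f_1,\cdot]$ with distinct eigenvalues, so $b_l\in Z_{\pm\xi_l}$. We have
\[
[be^{\mathrm i\xi\cdot x},ce^{\mathrm i\xi'\cdot x}]
=\mathrm i\big((b\cdot\xi')c-(c\cdot\xi)b\big)e^{\mathrm i(\xi+\xi')\cdot x}.
\]
A further bracket with $ce^{-\mathrm i\xi'\cdot x}$ returns to the frequency $\xi$, with coefficient $2(b\cdot\xi')(c\cdot\xi')c$ plus a multiple of $b$. Hence $Z_{\pm\xi_l}=\mathbb C^d$ for all $l$.

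Taking $b=c$, we see that $Z_\xi=Z_{\xi'}=\mathbb C^d$ and $\xi\ne\xi'$ imply $Z_{\xi+\xi'}=\mathbb C^d$. Together with the identity $2\xi=(\xi+\xi')+(\xi-\xi')$, this gives $Z_\xi=\mathbb C^d$ on the whole group generated by the $\xi_l$. By the choice of the $\vartheta_l$, the corresponding exponentials separate points. The Stone--Weierstrass theorem completes the proof.
\end{proof}

\section{Stabilization at a neighbourhood}\label{sec:local}
For a compact set $K\subset\pp(Q)$, define the \emph{minimax loss}
\[
\Lambda_N(K)=\lim_{r\downarrow0}\ \inf\ \limsup_{t\to\infty}\ \sup_{m_*\in K}\ell_r(m_t),
\]
where the infimum is over the strategies on $K$ of complexity at most $N$.

We begin with the lower bound. The first step transfers Theorem~\ref{thm:fix} to maps that are only piecewise continuous.

\begin{lmm}\label{lmm:pieces}
Let $1\le j\le d-1$ and $q=\min\{j,N\}$. Let $a\mapsto h_a$ be a map from $\kk_{d-j}(C_d)=A_1\cup\dots\cup A_N$ to $C(Q)$ whose restriction to each $A_i$ is continuous. For every $\eta>0$, there exist $a\in\kk_{d-j}(C_d)$ and $Y\subset\rr$ with $\#Y\le q$ such that
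\[
a\{x:\dist(h_a(x),Y)\le\eta\}\ge q/N-\eta.
\]
\end{lmm}
\begin{proof}
We may assume that the $A_i$ are disjoint. For $a\in A_i$, choose $\delta_a>0$ such that:
\begin{enumerate}
\item $\|h_{a'}-h_a\|_\infty\le\eta/2$ whenever $a'\in A_i$ and $W_2(a,a')<2\delta_a$;
\item if $m\in\pp(Q)$ and $W_2(m,a)<\delta_a$, then an optimal plan between $m$ and $a$ gives mass at most $\eta$ to the set $\{|h_a(x)-h_a(x')|>\eta/2\}$.
\end{enumerate}
The second property is available by the uniform continuity of $h_a$ and Chebyshev's inequality.

Put $\chi_a(m)=\max\{0,\delta_a-W_2(m,a)\}$. By compactness there is a finite set $Z$ such that the sets $\{\chi_a>0\}$, $a\in Z$, cover $\kk_{d-j}(C_d)$. On $\pp(Q)\times Q$, define
\[
H_i(m,x)=\sum_{a\in Z\cap A_i}\chi_a(m)h_a(x),\qquad
F_s=(H_s,\dots,H_{s+q-1},0,\dots,0)\in\rr^j,
\]
with indices taken modulo $N$. Let $m=\frac1N\sum\mu_s$ be given by Theorem~\ref{thm:fix}. Each $H_i$ occurs in $q$ of the maps $F_s$. Hence each $H_i(m,\cdot)$ takes at most $q$ values on some set of $m$-measure at least $q/N$.

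By convexity $m\in\kk_{d-j}(C_d)$, so $\chi_a(m)>0$ for some $i$ and some $a\in Z\cap A_i$. If also $a'\in Z\cap A_i$ and $\chi_{a'}(m)>0$, then $W_2(a,a')<2\max\{\delta_a,\delta_{a'}\}$. Property~1 therefore shows that $h_a$ is within $\eta/2$ of
\[
H_i(m,\cdot)\Big/\sum_{a'\in Z\cap A_i}\chi_{a'}(m).
\]
Thus $m\{\dist(h_a,Y)\le\eta/2\}\ge q/N$ for a set $Y$ of at most $q$ points. Property~2 gives the claim.
\end{proof}

\begin{prp}\label{prp:lower}
Let $1\le j\le d-1$, $q=\min\{j,N\}$ and $K\supset\kk_{d-j}(C_d)$. For every strategy on $K$ of complexity at most $N$, every $t\ge0$ and every $r>0$,
\[
\sup_{m_*\in K}\ell_r(m_t)\ge\frac qN-q\,\varpi(r).
\]
\end{prp}
\begin{proof}
Apply Lemma~\ref{lmm:pieces} to $h_a=\zeta\cdot\flow_t[a]$ with $\eta\le r$. Then use~\eqref{eq:slab} and let $\eta\to0$.
\end{proof}

We turn to the upper bound. A controller that sorts the particles along a direction cannot rank those that lie in a heavy thin slab orthogonal to it. The next lemma shows that few particles are in this situation for more than $j$ directions at once.

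Fix unit vectors $\zeta_1,\dots,\zeta_N$ such that any $d$ or fewer of them are linearly independent. For $m\in\pp(Q)$, put
\[
D_i=\big\{x\in Q:\ m\{x':|\zeta_i\cdot(x-x')|\le\eps\}>\delta\big\}.
\]

\begin{lmm}\label{lmm:slabs}
Let $0\le j\le d-1$, and let $K\subset\pp(Q)$ be a compact set whose members vanish on affine subspaces of dimension $d-j-1$. For every $\delta>0$ there is $\eps>0$ such that
\[
\sum_{i=1}^Nm(D_i)\le j+\delta\qquad\text{for all }m\in K.
\]
\end{lmm}
\begin{proof}
Let $\psi(\eps)$ be the supremum of the masses that members of $K$ give to $\eps$-neighbourhoods of such subspaces. Then $\psi(0+)=0$. Otherwise, passing to limits of measures and of subspaces, we would find a member of $K$ that charges a subspace.

The set $\{\zeta_i\cdot x:x\in D_i\}$ contains fewer than $1/\delta$ points at mutual distances greater than $2\eps$. So $D_i$ is covered by at most $1/\delta$ slabs of half-width $2\eps$ orthogonal to $\zeta_i$. An intersection of $j+1$ such slabs with different indices $i$ lies within distance $A\eps$ of an affine subspace of dimension $d-j-1$, where $A$ depends only on the directions. Hence the points that belong to more than $j$ of the sets $D_i$ have mass at most $(N/\delta)^{j+1}\psi(A\eps)$. This gives
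\[
\sum_im(D_i)\le j+N(N/\delta)^{j+1}\psi(A\eps),
\]
and it remains to take $\eps$ small.
\end{proof}

The following feedbacks send each particle to the place that corresponds to its rank. A static map of this kind, a distribution function followed by a curve, is used in~\cite{FNC}. Here the rank is recomputed from the current measure, so the motion has to preserve it.

\begin{prp}\label{prp:upper}
Let Assumption~\ref{ass:lie} hold, and let $j$ and $K$ be as in Lemma~\ref{lmm:slabs}. For every target $\hatm$ and all $r,\eta\in(0,1)$, there are regular feedbacks $k_1,\dots,k_N$ and a time $T$ such that the corresponding solutions $m^i_t$ satisfy
\[
\sum_{i=1}^N\ \sup_{t\ge T}\ell_r(m^i_t)\le j+\eta\qquad\text{for all }m_*\in K.
\]
If $Q\cup\supp\hatm\subset\ball_R$, these solutions can be kept in $\pp(\ball_{R+2})$.
\end{prp}
\begin{proof}
\emph{Choice of parameters.} Put $\eta_1=\eta/(3N)$. Choose $y_1,\dots,y_n\in\supp\hatm$ such that $\nu=\frac1n\sum\delta_{y_l}$ satisfies $\ell_{r/2}(\nu)\le\eta_1$. Let $\ball_R$ contain $Q$ and these points. Take $\rho\le r/2$ smaller than a quarter of the distance between any two distinct points $y_l$, and an integer $T$ with $2Re^{-T}\le\rho/4$. Put $\delta=\eta_1/(4n)$ and take $\eps$ from Lemma~\ref{lmm:slabs}.

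\emph{Sorting.} Fix $i$ and number the points so that $\zeta_i\cdot y_1\le\dots\le\zeta_i\cdot y_n$. Let $\gamma:[0,1]\to\ball_R$ equal $y_l$ on $[\frac{l-1}n+\delta,\frac ln-\delta]$, be affine between these intervals, and be constant on $[0,\delta]$ and $[1-\delta,1]$. Then $\zeta_i\cdot\gamma$ is non-decreasing. Let $\theta:\rr\to[0,1]$ be Lipschitz and non-decreasing, with $\theta(s)=0$ for $s\le-\eps e^{-T}$ and $\theta(s)=1$ for $s\ge\eps e^{-T}$. Define
\[
\varrho(x,m)=\int\theta\big(\zeta_i\cdot(x-x')\big)\,m(dx'),\qquad
v(x,m)=\gamma\big(\varrho(x,m)\big)-x.
\]
The field $v$ is Lipschitz, and its flow maps $\ball_R$ into itself.

The function $\zeta_i\cdot\gamma(\varrho(x,m))$ is non-decreasing in $\zeta_i\cdot x$. Hence a positive gap $g(t)$ between the $\zeta_i$-coordinates of two particles satisfies $\dot g\ge-g$. A gap that is initially larger than $\eps$ thus stays larger than $\eps e^{-T}$ on $[0,T]$. Consequently, along the trajectory that starts at $x$, the value of $\varrho$ remains in the interval
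\[
J(x)=\Big[m_*\{x':\zeta_i\cdot(x'-x)<-\eps\},\ m_*\{x':\zeta_i\cdot(x'-x)\le\eps\}\Big].
\]
Let $D_i$ be formed with $m_*$. For $x\in Q\setminus D_i$, the length of $J(x)$ is at most $\delta$.

Let $X$ have law $m_*$, and let $\Upsilon$ be an independent uniform variable on $[0,1]$. The randomized rank
\[
\Xi=m_*\{x':\zeta_i\cdot x'<\zeta_i\cdot X\}+\Upsilon\,m_*\{x':\zeta_i\cdot x'=\zeta_i\cdot X\}
\]
is uniform on $[0,1]$ and lies in $J(X)$. The point $y_{\lceil n\Xi\rceil}$ has law $\nu$. Call an outcome \emph{good} if $X\notin D_i$ and $\Xi$ is at distance at least $2\delta$ from the multiples of $1/n$. The other outcomes have probability at most $m_*(D_i)+\eta_1$. For a good outcome, the particle obeys $\dot x=y_{\lceil n\Xi\rceil}-x$ on $[0,T]$, and so it ends within $\rho/4$ of $y_{\lceil n\Xi\rceil}$.

On $[0,T]$, let $k_i$ be the feedback of Lemma~\ref{lmm:real} for $v$, with accuracy $\rho/4$. At time $T$ all particles are in $\ball_{R+1}$, and the good ones are within $\rho/2$ of their points.

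\emph{Holding.} Choose a Lipschitz map $P:\rd\to\ball_R$ equal to $y_l$ on each $\ball_\rho(y_l)$. Along the field $P(x)-x$, the distance to $\ball_R$ decays at least as $e^{-t}$. So does the distance to $y_l$ inside $\ball_\rho(y_l)$. For $t\ge T$, let $k_i$ be the periodic feedback of Lemma~\ref{lmm:real} for this field, with radius $R+1$, horizon $1$ and accuracy $\rho/4$. Both parts of $k_i$ vanish at time $T$, so $k_i$ is regular.

We have $e^{-1}+\frac14<1$ and $\frac1{2e}+\frac14<\frac12$. Therefore each period maps $\ball_{R+1}$ and every $\ball_{\rho/2}(y_l)$ into themselves. During a period, the images of these balls stay in $\ball_{R+2}$ and $\ball_\rho(y_l)$, respectively. So the good particles remain within $r/2$ of $y_{\lceil n\Xi\rceil}$ for all $t\ge T$.

\emph{Conclusion.} Glue this coupling of $m_t^i$ and $\nu$ with a plan that realizes $\ell_{r/2}(\nu)$. We obtain $\ell_r(m_t^i)\le m_*(D_i)+2\eta_1$ for $t\ge T$. By Lemma~\ref{lmm:slabs}, the sum of these bounds is at most $j+\delta+2\eta/3\le j+\eta$.
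\end{proof}

The two bounds match, and this is our main result.

\begin{thm}\label{thm:main}
Let $\hatm$ be non-atomic, $0<\alpha\le d$, $C\ge C_d$ and $N\ge1$. For every system that satisfies Assumption~\ref{ass:lip},
\[
\Lambda_N\big(\kk_\alpha(C)\big)\ge\min\Big\{1,\frac{\lfloor d-\alpha\rfloor}N\Big\}.
\]
Under Assumption~\ref{ass:lie}, equality holds. In that case the maximum of $\Lambda_N(K)$ over all compact sets $K\subset\pp(Q)$ of non-atomic measures is $\min\{1,(d-1)/N\}$.
\end{thm}
\begin{proof}
Put $j=\lfloor d-\alpha\rfloor$, so that $d-j-1<\alpha\le d-j$. For $j=0$ the lower bound is trivial. For $j\ge1$ it follows from Proposition~\ref{prp:lower}, because $\kk_\alpha(C)\supset\kk_{d-j}(C_d)$ and $\varpi(0+)=0$.

The members of $\kk_\alpha(C)$ vanish on affine subspaces of dimension $d-j-1$, so Proposition~\ref{prp:upper} applies. For each $m_*$, use the first feedback $k_i$ for which $\sup_{t\ge T}\ell_r(m^i_t)\le(j+\eta)/N$. This strategy has complexity at most $N$. Since $\eta$ is arbitrary and $\ell_r\le1$, equality follows.

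For the last assertion, apply the same upper bound with $j=d-1$. The value is attained at $K=\kk_1(C_d)$.
\end{proof}

The same estimates bound the complexity needed for a given accuracy in $W_2$. They do not determine the exponent, but they show that the required number of binary decisions is of order $\log(1/\eps)$.

\begin{crl}
Let Assumption~\ref{ass:lie} hold, let $0<\alpha\le d-1$ and $C\ge C_d$, and let $\hatm$ have a bounded density and compact support. Let $N(\eps)$ be the least complexity of a strategy on $\kk_\alpha(C)$ such that $W_2(m_t,\hatm)\le\eps$ for all $m_*$ and all $t$ after some common time. There are constants $c_1,c_2>0$ such that
\[
c_1\eps^{-2/3}\le N(\eps)\le c_2\eps^{-2}\qquad\text{for }0<\eps<1.
\]
\end{crl}
\begin{proof}
Here $\varpi(r)\le Ar$ for some $A$. Proposition~\ref{prp:lower} with $j=1$ and inequality~\eqref{eq:cheb} give $\eps^2/r^2\ge1/N-Ar$. The choice $r=1/(2AN)$ yields the lower bound. For the strategy in the proof of Theorem~\ref{thm:main}, we have $W_2^2(m_t,\hatm)\le r^2+(2R+2)^2d/N$ when $t\ge T$. The choice $r=\eps/2$ yields the upper bound.
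\end{proof}

\section{Stabilization at the point}\label{sec:global}
We now ask for convergence to $\hatm$ under controllers that do not depend on the tolerance. Only Assumption~\ref{ass:lip} is used. We state the results for the exponent $d-1$; they pass to the larger classes with $\alpha\le d-1$.

\begin{dfn}
A strategy is \emph{stable} if for every $\eps>0$ there is $\delta>0$ such that, along each of its solutions, $W_2(m_s,\hatm)<\delta$ implies $W_2(m_t,\hatm)<\eps$ for all $t\ge s$.
\end{dfn}
This is the case for any feedback that makes $\hatm$ Lyapunov stable uniformly in the initial time.

\begin{thm}\label{thm:stable}
Let $\hatm$ be non-atomic. Let $\mu_0$ be a compactly supported probability, let $\lambda\in(0,1]$, and put
\[
K=(1-\lambda)\mu_0+\lambda\,\kk_{d-1}(C_d).
\]
For any finite family of stable continuous strategies on $K$, there is $m_*\in K$ from which none of the solutions converges to $\hatm$. For a single strategy and $\lambda=1$, this holds for every $\hatm$ that is not a Dirac mass.
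\end{thm}
\begin{proof}
Let $N$ be the number of strategies. In both cases we can fix $r$ with $\varpi(r)<\lambda/N$, and then $\eps$ with $\eps^2/r^2<\lambda/N-\varpi(r)$. Take $\delta$ from the definition of stability, common to all the strategies.

Suppose that the claim fails. Then the relatively open sets $\{m_*:W_2(m^i_s,\hatm)<\delta\}$, with $i\le N$ and $s\ge0$, cover $K$. Take a finite subcover, and let $t$ exceed all the times that occur in it. For each $m_*$, select the strategy of a set that contains it. The result has complexity at most $N$ and satisfies $W_2(m_t,\hatm)<\eps$ on $K$.

Apply Lemma~\ref{lmm:pieces} with $j=1$ to $h_a=\zeta\cdot\flow_t[(1-\lambda)\mu_0+\lambda a]$. With~\eqref{eq:slab}, it gives $\sup_K\ell_r(m_t)\ge\lambda/N-\varpi(r)$. This contradicts~\eqref{eq:cheb}.
\end{proof}

If $\mu_0$ has a bounded density and is close to $\hatm$, and $\lambda$ is small, then $K$ consists of non-atomic measures close to $\hatm$. So for non-atomic targets the obstruction is local.

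A discontinuous feedback is not covered by this theorem. However, fast sampling combined with small measurement errors can make it behave like a continuous one. In finite dimensions this mechanism is used in~\cite{LS}.

\begin{prp}
Let $U$ be compact, and let $\hatm$ not be a Dirac mass. There is $r>0$ with the following property. For every map $k:\pp_2(\rd)\to U$ and all $T,\delta,\eta>0$, there exist $m_*\in\kk_{d-1}(C_d)$, a partition $\{t_i\}$ of $[0,T]$ with steps at most $\delta$, and measurements $\tilde m_i$ with $W_2(\tilde m_i,m_{t_i})\le\eta$, such that the control equal to $k(\tilde m_i)$ on $[t_i,t_{i+1})$ gives $W_2(m_T,\hatm)>r$.
\end{prp}
\begin{proof}
Let $2r>0$ be the standard deviation of $\zeta\cdot y$ under $\hatm$. By linear growth, there is a ball $B$ such that all solutions that start in $\pp(Q)$ and are driven by convex combinations of the fields $f(\cdot,\cdot,u)$ stay in $\pp(B)$ up to time $T$. Take a finite Lipschitz partition of unity $\chi_l$ on $\pp(B)$, subordinate to balls of radius $\eta/2$ with centres $\nu_l$. Extend it to $\pp_2(\rd)$ by first projecting measures onto $B$. The flow of
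\[
v(x,m)=\sum_l\chi_l(m)\,f\big(x,m,k(\nu_l)\big)
\]
depends continuously on $m_*\in\pp(Q)$. By Theorem~\ref{thm:fix} with $j=N=1$, it carries some $m_*\in\kk_{d-1}(C_d)$ into a hyperplane orthogonal to $\zeta$ at time $T$. The distance to $\hatm$ is then at least $2r$.

Divide $[0,T]$ into intervals of length $h\le\delta$. On an interval that starts at time $s$, apply the controls $k(\nu_l)$ in turn for the times $h\chi_l(m_s)$. The state moves by $O(h)$ during the interval. So for small $h$, every $\nu_l$ that is used is an admissible measurement. By Gronwall's inequality, these solutions converge to the solution driven by $v$ as $h\to0$.
\end{proof}

Last, we show why the controller in Theorem~\ref{thm:main} has to depend on the tolerance. Suppose that we fix finitely many continuous strategies, and a deadline for each tolerance. If the Frostman constant is large enough, a single initial measure makes every strategy miss one of the deadlines with almost all of the mass. Put $A_d=C_d(1+\sqrt d)^{d-1}$.

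\begin{thm}\label{thm:total}
Let $\hatm$ be non-atomic, let $C\ge2^dA_d^N$, and consider $N$ continuous strategies on $K=\kk_{d-1}(C)$. For every function $T:(0,\infty)\to[0,\infty)$ and every $\eta>0$, there exist $m_*\in K$ and $r_1,\dots,r_N>0$ such that
\[
\ell_{r_i}\big(m^i_{T(r_i)}\big)\ge1-\eta\qquad\text{for }i=1,\dots,N.
\]
Consequently, for every fixed rule that selects one of these strategies from $m_*$,
\[
\lim_{r\downarrow0}\ \limsup_{t\to\infty}\ \sup_{m_*\in K}\ell_r(m_t)=1.
\]
\end{thm}
\begin{proof}
We stack $N$ schemes of Section~\ref{sec:part}, with $j=1$, at separated scales.

\emph{Scales.} Put $q_1=1$. Given $q_i$, choose $r_i$ with $q_i\varpi(r_i)\le\eta$. Let $h_i(m,x)=\zeta\cdot\flow^i_{T(r_i)}[m](x)$, where $\flow^i$ is the flow of the $i$-th strategy. This function is uniformly continuous on $K\times Q$. Choose an order $b_i$ so large that $\kappa_i=\rho_{b_i}\le1$ and that each $h_i(m,\cdot)$ varies by at most $r_i$ on sets of diameter at most $\sqrt d\,\kappa_i$. Let $n_i$ be the depth of the scheme of order $b_i$, and put $q_{i+1}=2^{n_i}q_i$.

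\emph{Measures.} Consider the tree of depth $n_1+\dots+n_N$ whose $i$-th layer uses the subspaces of the scheme of order $b_i$. Write its leaves as $w^1\dots w^N$ with $|w^i|=n_i$, and let $\omega\in\Omega$. The normals in layer $i$ below the word $w^1\dots w^{i-1}$ define a partition of $Q$. Let $c$ be the centroid of its cell $w^i$. Starting from $\Gamma_\varnothing(x)=x$, put
\[
\Gamma_{w^1\dots w^i}(x)=\Gamma_{w^1\dots w^{i-1}}\big(c+\kappa_i(x-c)\big),\qquad
x_{w^1\dots w^i}=\Gamma_{w^1\dots w^i}(c).
\]
The cubes $\Gamma_{w^1\dots w^i}(Q)$ are nested along each branch and have diameter at most $\sqrt d\,\kappa_i$. Let $m_\omega$ be the average, over the leaves $w$, of the images under $\Gamma_w$ of Lebesgue measure on $Q$. It is continuous in $\omega$ and $G$-invariant.

We check that $m_\omega\in K$, going from the last layer to the first. Lebesgue measure on $Q$ belongs to $\kk_{d-1}(2^d)$. Suppose that the measures inserted at the centroids of layer $i$ belong to $\kk_{d-1}(C')$ before rescaling. A ball $\ball_\rho(x)$ meets only those rescaled cubes whose centroids $c$ are within $(1+\sqrt d)\max\{\rho,\kappa_i\}$ of $x$. By Lemma~\ref{lmm:flat}, their total weight is at most $A_d\max\{\rho,\kappa_i\}^{d-1}$. Each of them gives to the ball at most the fraction $\min\{1,C'(\rho/\kappa_i)^{d-1}\}$ of its weight. So the constant is multiplied by at most $A_d$ in each layer, and $m_\omega\in K$.

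\emph{Equalization.} For a node $w$ in layer $i$, sum $h_i(m_\omega,x_{w^1\dots w^i})$ over the words $w^1\dots w^i$ that begin with $w+$, and subtract the same sum for $w-$. This defines a continuous equivariant map $\Omega\to E$. By Lemma~\ref{lmm:bu} it has a zero $\omega$. Put $m_*=m_\omega$.

As in the proof of Theorem~\ref{thm:fix}, the number $h_i(m_*,x_{w^1\dots w^i})$ does not depend on $w^i$. These numbers therefore form a set $Y_i$ of at most $q_i$ points. The support of $m_*$ is covered by the cubes $\Gamma_{w^1\dots w^i}(Q)$, so $h_i(m_*,\cdot)$ is within $r_i$ of $Y_i$ on the whole support. Inequality~\eqref{eq:slab} gives the first assertion.

If the limit in the second assertion were less than $1-\eta$, then for each $r$ there would be a time $T(r)$ with $\sup_K\ell_r(m_{T(r)})<1-\eta$. This contradicts the first assertion for the strategy selected at $m_*$.
\end{proof}

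\end{document}
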